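\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The limits of self-calibration for blockwise SVD\\ with error in the operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study blind deconvolution on the sphere $\mathbb S^d$, $d\ge2$, in the Gaussian model of Delattre, Hoffmann, Picard and Vareschi. The operator is block diagonal in spherical harmonics, ill-posed of degree $\nu$, and known up to a white noise of level $\delta$. In their result, this noise adds a term $(\delta^2)^{1\wedge 2s/(2\nu+d-1)}$ to the squared risk over a Sobolev ball of smoothness $s$. We ask how far the rate can be improved if the same exposure time $n$ is shared among known orientations of the instrument. For the class of all such block-diagonal operators, we find the minimax risk up to constants, over all sequential choices of orientations. The number $d-1$ changes sign in the exponent, and two new terms appear that couple the two noises. The rate is attained by a fixed design and an estimator that uses neither $s$ nor $\nu$. When $\delta$ is a negative power of $n$, no strategy enlarges the range in which the known-operator rate holds. Outside that range, rotating gains a power of $n$ whenever $2s<2\nu+d-1$. We also find the minimax rate for rotations about one axis of $\mathbb S^2$. The lower bounds rest on an inequality for the Fisher information of a sequential experiment with a Haar distributed nuisance matrix.
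\end{abstract}

\section{Introduction}
\subsection{Motivation}
A function $f$ on $\mathbb S^d$ is seen through an instrument whose response $K$ has been measured with limited accuracy. In the Gaussian idealisation the data are
\begin{equation}\label{static}
y=Kf+n^{-1/2}\dot W,\qquad K_\delta=K+\delta\dot B,
\end{equation}
with independent white noises $\dot W$ and $\dot B$. If the instrument displaces each incoming direction by a random rotation, then $K$ preserves every space of spherical harmonics, but acts on it by a matrix that need not be diagonal. Delattre, Hoffmann, Picard and Vareschi \cite{DHPV} call this structure a blockwise SVD. For Sobolev smoothness $s$ and degree of ill-posedness $\nu$, they show that the minimax squared risk is, up to logarithms,
\begin{equation}\label{oldrate}
n^{-2s/(2s+2\nu+d)}\ \vee\ (\delta^2)^{1\wedge 2s/(2\nu+d-1)}.
\end{equation}
The number $d-1$ in the second exponent is the cost of full blocks. They note that it becomes $0$ for diagonal operators, and suggest that further conditions on $K$ could give the values in between.

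Full blocks also have an advantage, which \eqref{static} does not exploit: they need not commute with rotations. If the instrument is turned by a known rotation, it records $K\rho(R)f$, where $\rho(R)f=f(R^{-1}\cdot)$. The same $K$ then acts on many related inputs, so the unknown signal helps to calibrate the instrument. For a ground-based detector of cosmic rays, the application that motivates \cite{DHPV}, the Earth supplies rotations about one axis at no cost.

Error in the operator was studied before \cite{DHPV} by Neumann \cite{N}, Efromovich and Koltchinskii \cite{EK} and Hoffmann and Rei\ss\ \cite{HR}. Later work treats adaptation for diagonal operators \cite{JS}, localised methods on the sphere \cite{Va}, Bayesian procedures \cite{T} and penalised likelihood \cite{Sp}. All of these use a single image of $f$. Known group actions are used against measurement errors in quantum tomography \cite{BMT,CYZF,J}; see Section \ref{discussion}. We know of no earlier minimax result for this form of self-calibration in the model of \cite{DHPV}. We take up three questions.
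\begin{itemize}
\item[i)] With the same operators, calibration data and total exposure, can rotations improve \eqref{oldrate}?
\item[ii)] What is the best possible improvement, if each orientation may depend on everything observed so far?
\item[iii)] How much of it survives when only one axis is available?
\end{itemize}

\subsection{Main results and organisation of the paper}
Section \ref{estimation} defines scanning strategies. It shows that a cubature rule on the rotation group turns each block into a noisy matrix of rank one, from which we build an estimator. Theorems \ref{upper} and \ref{lower} in Section \ref{main} give matching bounds, without logarithms, for all $n\ge1$ and $0<\delta\le1$. In the term that depends on $\delta$ alone, $2\nu+(d-1)$ becomes $2\nu-(d-1)$, which is beyond the diagonal case. Two further terms limit the gain, and sequential strategies do not reduce them. One consequence is that the power of $n$ required of $\delta$ for the known-operator rate cannot be improved (Corollary \ref{cor}). Section \ref{application} settles the case of one axis on $\mathbb S^2$. The proofs are in Section \ref{proofs}.

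We work in the Gaussian model throughout. The rotations are known exactly and their number is not restricted. As in \cite{DHPV}, the lower bounds concern all block-diagonal operators with the prescribed singular value bounds. We do not claim them for the subclass of convolutions with probability densities.

\section{Estimation by self-calibration}\label{estimation}
\subsection{Blockwise SVD and scans}
Fix $d\ge2$ and put $p=d-1$. Let $\mathbb H=\bigoplus_{\ell\ge1}H_\ell$ be the space of real square integrable functions on $\mathbb S^d$ with mean zero. Here $H_\ell$ consists of the spherical harmonics of degree $\ell$ and has dimension $m_\ell\asymp\ell^p$. We fix an orthonormal basis of each $H_\ell$ and write $f_\ell$, $K_\ell$ and $\rho_\ell(R)$ for the resulting vectors and matrices. The orthogonal representation $\rho_\ell$ of $SO(d+1)$ is irreducible over $\C$ and is contained in the $\ell$-th tensor power of the defining representation. Hence, with $dR$ the Haar probability,
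\begin{gather}
\int\rho_\ell(R)_{gh}\,\rho_\ell(R)_{g'h'}\,dR=m_\ell^{-1}\mathbf 1_{\{g=g',\,h=h'\}},\label{schur}\\
\|\rho_\ell(R)-\rho_\ell(R')\|_\op\le\ell\,\|R-R'\|_\op.\label{lip}
\end{gather}
For $s,M,Q_1,Q_2>0$ and $\nu\ge0$, the parameter classes of \cite{DHPV} are
\begin{align*}
\cW^s(M)&=\Big\{f\in\mathbb H:\ \sum_{\ell}\ell^{2s}\|f_\ell\|^2\le M^2\Big\},\\
\cG^\nu(Q)&=\Big\{K=\bigoplus_\ell K_\ell:\ \|K_\ell^{-1}\|_\op\le Q_1\ell^\nu,\ \|K_\ell\|_\op\le Q_2\ell^{-\nu}\text{ for all }\ell\Big\}.
\end{align*}
Our main upper bound holds on the larger class $\overline{\cG}^\nu(Q_1)$ of bounded block-diagonal operators whose Hilbert--Schmidt norms satisfy
$$\|K_\ell\|_\HS^2\ge Q_1^{-2}m_\ell\,\ell^{-2\nu}\qquad\text{for all }\ell.$$
The blocks of such an operator may be singular.

The calibration data are $K_{\delta,\ell}=K_\ell+\delta\dot B_\ell$, $\ell\ge1$, where the $\dot B_\ell$ have independent standard Gaussian entries.

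\begin{definition}[Scan]
A scan of total exposure $n$ consists of an arbitrary finite number $J$ of observations
\begin{equation}\label{scan}
y_j=\sqrt{n_j}\,K\rho(R_j)f+\dot W_j,\qquad j=1,\dots,J,
\end{equation}
with $R_j\in SO(d+1)$, $n_j\ge0$ and $\sum_jn_j\le n$. The white noises $\dot W_j$ are independent of each other and of $\dot B$. Each pair $(n_j,R_j)$ is a measurable function of $K_\delta,y_1,\dots,y_{j-1}$ and an independent auxiliary random variable.
\end{definition}
The choice $J=1$, $n_1=n$, $R_1=\Id$ gives \eqref{static}. Constants in $\lesssim$ and $\asymp$ depend at most on $d,s,\nu,M$ and $Q$. They never depend on $n$, $\delta$ or the scan.

\subsection{Rank-one reconstruction with noisy data}\label{construction}
By Carath\'eodory's theorem, there are finitely many rotations $R_j$ and weights $t_j>0$ of sum $1$ such that \eqref{schur} holds for all $\ell\le n$ with $dR$ replaced by the discrete measure that gives mass $t_j$ to $R_j$. We use these rotations with $n_j=nt_j$, and call this the \emph{uniform scan}.

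Fix $\ell\le n$. Form a matrix $X$ with $m_\ell^2$ rows, indexed by pairs $(i,g)$, and with columns $0,1,\dots,m_\ell$:
$$X_{(i,g),0}=\delta^{-1}(K_{\delta,\ell})_{ig},\qquad X_{(i,g),h}=\sum_j\sqrt{m_\ell t_j}\,\rho_\ell(R_j)_{gh}\,(y_{j,\ell})_i .$$
By \eqref{schur}, the entries are independent Gaussian variables of variance $1$, and the mean of $X_{(i,g),h}$ is $\sqrt{n/m_\ell}\,(K_\ell)_{ig}f_{\ell,h}$. So $X$ is a $D\times(k+1)$ matrix of the form
\begin{equation}\label{rankone}
X=\sqrt a\;u\,(1,\theta^T)+\Xi,\qquad\|u\|=1,
\end{equation}
where $\Xi$ is pure noise and
\begin{equation}\label{dictionary}
D=m_\ell^2,\qquad k=m_\ell,\qquad a=\delta^{-2}\|K_\ell\|_\HS^2,\qquad\theta=\delta\sqrt{n/m_\ell}\,f_\ell.
\end{equation}
Without noise, the last $k$ columns would determine $f_\ell$ up to one scalar. Only that scalar has to come from the calibration.

With Section \ref{application} in mind, we treat \eqref{rankone} over $\C$: we allow $u\in\C^D$ and $\theta\in\C^k$, and the real and imaginary parts of the entries of $\Xi$ are independent standard Gaussian variables. The real case reduces to this one by adding imaginary noise and keeping the real part of the estimate.

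Generate two independent copies $\Xi',\Xi''$ of $\Xi$. Apply to $(X,\Xi',\Xi'')$ an orthogonal $3\times3$ matrix with first column $3^{-1/2}(1,1,1)^T$. This gives independent matrices $X^{(1)},X^{(2)},X^{(3)}$, each distributed as \eqref{rankone} with $a/3$ in place of $a$. Let $w$ be a leading unit right singular vector of $X^{(1)}$, and set
\begin{equation}\label{estimator}
\widehat u=\frac{X^{(2)}w}{\|X^{(2)}w\|},\qquad(z_0,z^T)=\widehat u^{\,*}X^{(3)},\qquad
\widehat\theta=\frac{\overline{z_0}}{1+|z_0|^2}\;z\,\mathbf 1_{\{\|z\|\ge4\sqrt k\}}.
\end{equation}
The estimator $\widehat f_{n,\delta}$ has $\ell$-th block $\delta^{-1}\sqrt{m_\ell/n}\,\mathrm{Re}\,\widehat\theta$ for $\ell\le n$, and $0$ for $\ell>n$. It does not involve $s,\nu,M$ or $Q$. Averaging over the artificial noise removes the randomisation without increasing the risk.

\section{Main results}\label{main}
\subsection{Minimax rates of convergence}
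Write
$$r_\gamma(x)=x^{2s/(2s+\gamma)},\qquad q_\alpha(\delta)=(\delta^2)^{2s/\max(2s,\,2\nu+\alpha)}.$$
In this notation \eqref{oldrate} is $r_{2\nu+d}(1/n)\vee q_{p}(\delta)$. Define
\begin{equation}\label{psi}
\psi(n,\delta)=r_{2\nu+d}\Big(\frac1n\Big)\ \vee\ q_{-p}(\delta)\ \vee\ \Big[r_{2\nu+d+p/2}\Big(\frac1n\Big)\wedge r_{4\nu+d+p}\Big(\frac{\delta^2}n\Big)\Big]\ \vee\ r_{4\nu+d}\Big(\frac{\delta^2}n\Big).
\end{equation}

\begin{theorem}[Upper bound]\label{upper}
Let $d\ge2$, $s,M,Q_1>0$ and $\nu\ge0$. For all $n\ge1$ and $0<\delta\le1$, the uniform scan and the estimator of Section \ref{construction} satisfy
$$\sup_{f\in\cW^s(M),\,K\in\overline{\cG}^\nu(Q_1)}\E\|\widehat f_{n,\delta}-f\|^2\lesssim\psi(n,\delta).$$
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Assume in addition that $Q_1Q_2>1$. For all $n\ge1$ and $0<\delta\le1$, every scan of total exposure $n$ and every estimator $\widehat f$ satisfy
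$$\sup_{f\in\cW^s(M),\,K\in\cG^\nu(Q)}\E\|\widehat f-f\|^2\gtrsim\psi(n,\delta).$$
\end{theorem}

Thus $\psi$ is the order of the minimax risk on both operator classes. It compares with \eqref{oldrate} as follows.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{lower}, let $\delta^2=n^{-b}$ with $b>0$ fixed, let $n\to\infty$, and put
$$b^*=\frac{\max(2s,\,2\nu+d-1)}{2s+2\nu+d}.$$
\begin{itemize}
\item[(i)] Some scan attains the known-operator rate $n^{-2s/(2s+2\nu+d)}$ if and only if $b\ge b^*$. This is the same threshold as in \eqref{oldrate}.
\item[(ii)] If $b<b^*$ and $2s<2\nu+d-1$, then $\psi(n,\delta)$ is smaller than \eqref{oldrate} by a positive power of $n$.
\end{itemize}
\end{corollary}

\subsection{Discussion}\label{discussion}
\subsubsection*{The four terms}
The first term in \eqref{psi} is the rate for known $K$. The second comes from the substitution $(K_\ell,f_\ell)\mapsto(cK_\ell,f_\ell/c)$, which no rotation detects. All $m_\ell^2$ entries of $K_{\delta,\ell}$ serve to estimate the one number $c$, so large blocks now help. This is why $p$ changes sign.

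The third term is the cost of finding the direction of $f_\ell$ when $K_\ell$ is itself poorly known. The two members of the minimum correspond to learning about $K_\ell$ from the signal and from the calibration. The fourth term is the cost of comparing these two sources well enough to tell $(K_\ell,f_\ell)$ from $(-K_\ell,-f_\ell)$. Section \ref{example} shows that none of the five expressions in \eqref{psi} can be omitted.

\subsubsection*{Sequential scans}
A prior concentrated near a known operator, as used in \cite{DHPV}, gives away too much for the last two terms. We take the blocks to be multiples of Haar orthogonal matrices. The marginal likelihood is then a matrix integral whose argument depends on the past of the scan. Lemma \ref{haar} avoids evaluating it, by writing the score as the conditional expectation of an explicit martingale.

One part of the variance of this martingale can be increased by choosing $R_j$ according to past noise. However, at resolution $L$ there are only polynomially many distinguishable rotations, and each has to serve $L$ blocks at once. This keeps the loss to a constant factor.

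\subsubsection*{Relation to other works}
The closest idea that we know is twirling in quantum error mitigation. There one averages over a group to reduce an unknown noise map to a few scalars, which are calibrated separately \cite{BMT,CYZF}. In our setting this would replace $K_\ell$ by $m_\ell^{-1}\mathrm{tr}(K_\ell)\,\Id$, which can vanish on $\cG^\nu(Q)$. Jayakumar et al.\ \cite{J} recover a quantum state and a readout map jointly, up to a gauge, and give sufficient sample sizes.

The ingredients of our estimator have precedents. Bilinear problems are lifted to rank one in \cite{ARR}. The threshold $\sqrt{kD}$ in Lemma \ref{ratio} is that of Cai and Zhang \cite{CZ} for the short singular vector of a rectangular matrix. We also use Gaussian sample splitting \cite{Ne}, block thresholding \cite{HKP} and a variant of Neumann's regularised division \cite{N}. Integration by parts for the Haar measure is a standard tool for matrix integrals \cite{CGM}.

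\section{Application to blind deconvolution}\label{application}
\subsection{Rotation about one axis}
Let $d=2$. Call a scan \emph{axial} if all the $R_j$ are rotations about a given axis. Angles and exposures may still be chosen sequentially. This idealises an instrument carried by the Earth. Fourier analysis in the angle of rotation is a standard method for transit telescopes \cite{Sh}, and we use it for the upper bound.

\begin{theorem}[Axial scans]\label{axial}
Let $d=2$ and $Q_1Q_2>1$. For all $n\ge1$ and $0<\delta\le1$,
$$\inf_{\text{axial scans}}\ \inf_{\widehat f}\ \sup_{f\in\cW^s(M),\,K\in\cG^\nu(Q)}\E\|\widehat f-f\|^2\asymp r_{2\nu+2}\Big(\frac1n\Big)\vee q_0(\delta)\vee r_{4\nu+3}\Big(\frac{\delta^2}n\Big).$$
The rate is attained with equally spaced angles and a frequency cutoff that depends on $s$ and $\nu$.
\end{theorem}

On $\mathbb S^2$, the term that depends on $\delta$ alone is therefore $q_1$ for a fixed instrument, $q_0$ for one axis and $q_{-1}$ for free rotation. One axis already gives the exponent of diagonal operators, with no further condition on $K$.

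\subsection{An example with five regimes}\label{example}
Take $d=2$, $s=1$ and $\nu=2$, the degree of the Laplace law considered in \cite{DHPV}. For $\delta^2=n^{-b}$, write the minimax rate over $\cW^1(M)\times\cG^2(Q)$ as $n^{-e(b)}$. A fixed instrument has $e(b)=\min(2b/5,\,1/4)$, up to logarithms. One axis gives $e(b)=\min(b/2,\,2(1+b)/13,\,1/4)$. Free rotation gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$b$&$(0,\frac13]$&$[\frac13,\frac7{17}]$&$[\frac7{17},\frac9{17}]$&$[\frac9{17},\frac58]$&$[\frac58,\infty)$\\\hline
$e(b)$&$\frac{2b}3$&$\frac{1+b}6$&$\frac4{17}$&$\frac{2(1+b)}{13}$&$\frac14$\\\hline
\end{tabular}
\end{center}
At $b=1/3$ the three exponents are $2/15$, $1/6$ and $2/9$. In the middle interval, not knowing $K$ costs a power of $n$, and yet a polynomially better calibration leaves the rate unchanged.

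\subsection{Circular deconvolution}
On the torus, convolution commutes with translations. A known translation of the signal can be undone on the observation, so it brings no information. The gain on the sphere comes from the non-commutativity that also produces the loss $d-1$ in \eqref{oldrate}.

\section{Proofs}\label{proofs}
\subsection{Preliminary estimates}
For $f\in\cW^s(M)$, $\gamma\ge1$ and $0<x,\delta\le1$, we have
\begin{equation}\label{sums}
\sum_\ell\big(\|f_\ell\|^2\wedge x\ell^{\gamma-1}\big)\lesssim r_\gamma(x),\qquad
\sup_{\ell\ge1}\ell^{-2s}\big(1\wedge\delta^2\ell^{2\nu+\alpha}\big)\asymp q_\alpha(\delta).
\end{equation}
For the first bound, split the sum at $x^{-1/(2s+\gamma)}$. For the second, the order of the supremum is reached at $\ell=1$ if $2\nu+\alpha\le2s$, and at $\ell\asymp\delta^{-2/(2\nu+\alpha)}$ otherwise.

If $G$ is a $D\times k$ matrix of independent standard Gaussian variables, then with probability at least $1-2e^{-t}$,
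\begin{equation}\label{wishart}
\|G^TG-D\,\Id\|_\op\le C\big(\sqrt{D(k+t)}+k+t\big),
\end{equation}
where $C$ is absolute \cite[Theorem 4.6.1]{V}. In particular $\E\|G\|_\op^2\lesssim D$ when $k=D$.

\begin{lemma}\label{ratio}
In the complex model \eqref{rankone}, let $1\le k\le D$, $a>0$ and $\Omega=k+\min(\sqrt{kD},\,kD/a)$. The estimator \eqref{estimator} satisfies, with absolute constants,
$$\E\|\widehat\theta-\theta\|^2\lesssim\frac{\|\theta\|^2}{1+a}+\Big(\|\theta\|^2\wedge\frac{\Omega+D/a}{a}\Big)+e^{-ck}\,\frac\Omega a .$$
\end{lemma}
\begin{proof}
Replacing $a/3$ by $a$ affects only constants. So let $X^{(i)}=uv^T+\Xi^{(i)}$ with $v^T=\sqrt a\,(1,\theta^T)$. Put $N=a\|\theta\|^2$ and $\lambda=\|v\|^2=a+N$.

\emph{Step 1: the risk given $\widehat u$.} Let $\mu=\sqrt a\,\widehat u^{\,*}u$. Given $\widehat u$, we have $z_0=\mu+\eta_0$ and $z=\mu\theta+\eta$, with independent Gaussian noises. Write $\varphi=\overline{z_0}/(1+|z_0|^2)$ and $\tilde z=z\mathbf 1_{\{\|z\|\ge4\sqrt k\}}$. Then
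$$\widehat\theta-\theta=(\mu\varphi-1)\theta+\varphi\,(\tilde z-\mu\theta),\qquad\mu\varphi-1=-\frac{1+\eta_0\overline{z_0}}{1+|z_0|^2}.$$
Both $|\varphi|^2$ and $|\mu\varphi-1|^2$ are at most $(1+|\eta_0|^2)/(1+|z_0|^2)$. Since $1+|\mu|^2\le2(1+|z_0|^2)(1+|\eta_0|^2)$, both have conditional expectation $\lesssim(1+|\mu|^2)^{-1}$.

We always have $\|\tilde z-\mu\theta\|\le\|\eta\|+4\sqrt k$. The event $\{\|\eta\|\le2\sqrt k\}$ has probability at least $1-(2/e)^k$, and on it $\tilde z=0$ if $\|\mu\theta\|<2\sqrt k$. Hence the conditional expectation of $\|\tilde z-\mu\theta\|^2$ is $\lesssim(\|\mu\theta\|^2\wedge k)+e^{-ck}$. Set $S=\E[a/(1+|\mu|^2)]$, so that $S\le a$. Conditional independence of $z_0$ and $z$, followed by Jensen's inequality, gives
\begin{equation}\label{step1}
a\,\E\|\widehat\theta-\theta\|^2\lesssim NS/a+(N\wedge kS)+e^{-ck}S.
\end{equation}

\emph{Step 2: if $\lambda\ge C_0\sqrt{kD}$ with $C_0$ large, then $S\lesssim1+D/\lambda$.} Write $X^{(1)*}X^{(1)}=2D\,\Id+\bar vv^T+\Delta$. Then
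$$\|\Delta\|_\op\le2\sqrt\lambda\,\|\Xi^{(1)*}u\|+\|\Xi^{(1)*}\Xi^{(1)}-2D\,\Id\|_\op .$$
Apply a $\chi^2$ tail bound to the first term, and \eqref{wishart} to the real matrix $(\mathrm{Re}\,\Xi^{(1)},\mathrm{Im}\,\Xi^{(1)})$. Outside an event of probability $\lesssim e^{-t}$, we get
$$\|\Delta\|_\op\lesssim\sqrt{(\lambda+D)(k+t)}+k+t .$$
Take $t=c_1\min(\lambda,\lambda^2/D)$, and note that $k\le C_0^{-1}\min(\lambda,\lambda^2/D)$. For small $c_1$ and large $C_0$, it follows that $\|\Delta\|_\op\le\lambda/4$. Then $|v^Tw|^2\ge\lambda-2\|\Delta\|_\op\ge\lambda/2$.

Next, $X^{(2)}w=(v^Tw)u+\xi$, where $\xi$ is a Gaussian noise vector independent of $w$. Outside a further event of probability $\lesssim e^{-t}$, we have $|u^*\xi|^2\le\lambda/8$ and $\|\xi\|^2\lesssim D+\lambda$. Off both events,
$$\frac a{1+|\mu|^2}\le|\widehat u^{\,*}u|^{-2}\lesssim1+\frac D\lambda .$$
The exceptional events contribute $\lesssim ae^{-t}\le\lambda/t\lesssim1+D/\lambda$ to $S$.

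\emph{Step 3: conclusion.} If $\lambda\ge C_0\sqrt{kD}$, then $kS\lesssim k+kD/\lambda\lesssim\Omega$ and $NS/a\lesssim N\wedge(N/a+D/a)$. Insert these bounds in \eqref{step1}. If $\lambda<C_0\sqrt{kD}$, then also $\lambda\le\lambda^2/a\lesssim kD/a$, so $\lambda\lesssim\Omega$. As $N\le\lambda$ and $S\le a\le\lambda$, the right side of \eqref{step1} is then $\lesssim(N\wedge\Omega)+e^{-ck}\Omega$.
\end{proof}

\begin{lemma}\label{martingale}
Let $Z_j=\sum_{i\le j}G_iw_i$, where $(w_i)$ is an adapted sequence of standard Gaussian vectors, each independent of the past. Suppose that the linear maps $G_i$ and the numbers $t_i\ge0$ are predictable, and that $\|G_i\|_\op^2\le t_i$, $\|G_i\|_\HS^2\le Ht_i$ and $\sum_it_i\le1$. Then, for $x>0$,
$$\PP\big(\max_j\|Z_j\|^2\ge2H+4x\big)\le e^{-x}.$$
\end{lemma}
\begin{proof}
If $\|G\|_\op^2\le t<b$, a Gaussian integral gives
$$\E e^{\|z+Gw\|^2/(2b)}=\frac{\exp\big(\tfrac12z^T(b\,\Id-GG^T)^{-1}z\big)}{\det(\Id-GG^T/b)^{1/2}}\le\exp\frac{\|z\|^2+\|G\|_\HS^2}{2(b-t)}.$$
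Put $b_j=1+t_1+\dots+t_j\in[1,2]$. Then $\exp\{\|Z_j\|^2/(2b_j)-H(b_j-1)/2\}$ is a supermartingale that starts at $1$. The maximal inequality gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
Apply Lemma \ref{ratio} with the values \eqref{dictionary}, for which $a\gtrsim\delta^{-2}\ell^{p-2\nu}$. After multiplication by $m_\ell/(n\delta^2)$, it bounds the risk in block $\ell\le n$ by a constant times
$$\|f_\ell\|^2\big(1\wedge\delta^2\ell^{2\nu-p}\big)+\big(\|f_\ell\|^2\wedge V_\ell\big)+n^{-1}\ell^{2\nu+3p/2}e^{-cm_\ell},$$
where
$$V_\ell=\frac{\ell^{2\nu+p}}n+\Big(\frac{\ell^{2\nu+3p/2}}n\wedge\frac{\delta^2\ell^{4\nu+2p}}n\Big)+\frac{\delta^2\ell^{4\nu+p}}n.$$
By \eqref{sums}, the first terms sum to $O(q_{-p}(\delta))$. By \eqref{sums} again, the three parts of $V_\ell$ give the first, third and fourth terms of \eqref{psi}. The exponential terms sum to $O(1/n)$, because $p\ge1$. The blocks $\ell>n$ contribute at most $M^2n^{-2s}$. These last two quantities are $\lesssim r_{2\nu+d}(1/n)$. \qed

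\subsection{Proof of Theorem \ref{lower}}
\subsubsection*{Preliminaries: an information inequality}
Consider the following experiment in $\R^m$, $m\ge2$, with a real parameter $\tau$. Let $O$ be Haar distributed on the orthogonal group, let $w_1,\dots,w_T$ be standard Gaussian vectors, and let $\omega$ be an auxiliary variable. These are independent and their laws do not depend on $\tau$. One observes $\omega$ and
\begin{equation}\label{abstract}
y_j=O(x_j+w_j),\qquad x_j=x_j(\tau;\omega,y_1,\dots,y_{j-1}),\qquad j=1,\dots,T.
\end{equation}
The \emph{inputs} $x_j$ are bounded and continuously differentiable in $\tau$, with bounded derivatives $v_j=\partial_\tau x_j$, taken at fixed $(\omega,y)$. Define the antisymmetric matrices
$$A_j(x)=\sum_{i\le j}(w_ix_i^T-x_iw_i^T),\qquad A_j(v)=\sum_{i\le j}(w_iv_i^T-v_iw_i^T).$$

\begin{lemma}\label{haar}
The Fisher information $\cI(\tau)$ of $(\omega,y)$ satisfies $\cI(\tau)\le\sum_j\E\|v_j\|^2$ and
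\begin{equation}\label{key}
(m-1)^2\,\cI(\tau)\le\sum_j\E\Big[\|A_{j-1}(x)v_j+A_{j-1}(v)x_j\|^2+2m\ip{x_j}{v_j}^2+\|x_j\|^2\|v_j\|^2\Big].
\end{equation}
\end{lemma}
\begin{proof}
Given $(O,\omega)$, the density of $y$ is a constant times $\pi=\exp(-\frac12\sum_j\|w_j\|^2)$, where $w_j=O^Ty_j-x_j$. Differentiation under the integral over $O$ shows that the score of $(\omega,y)$ is $\E[\xi\mid\omega,y]$, with $\xi=\sum_j\ip{w_j}{v_j}$. The vectors $x_j,v_j$ are predictable for the filtration $\sigma(O,\omega,w_1,\dots,w_j)$. Hence $\E\xi^2=\sum_j\E\|v_j\|^2$, which proves the first bound.

Now fix $(\omega,y)$. Then $x_j$ and $v_j$ are constants, while $w_j$ and $\pi$ are functions of $O$. For $g<h$, let $E_{gh}=e_ge_h^T-e_he_g^T$, and let $\partial_{gh}$ be the derivative at $t=0$ along $t\mapsto Oe^{tE_{gh}}$. We have
$$\partial_{gh}w_j=-E_{gh}(w_j+x_j),\qquad\partial_{gh}\log\pi=\sum_j\ip{w_j}{E_{gh}x_j}=A_T(x)_{gh}.$$
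Since $A_T(v)_{gh}=\sum_j\ip{w_j}{E_{gh}v_j}$ and $\sum_{g<h}E_{gh}^TE_{gh}=(m-1)\Id$,
$$\sum_{g<h}\partial_{gh}A_T(v)_{gh}=-(m-1)\Big(\xi+\sum_j\ip{x_j}{v_j}\Big).$$
By invariance of the Haar measure, $\int\partial_{gh}\big(A_T(v)_{gh}\,\pi\big)\,dO=0$. Summing over $g<h$, we obtain
$$\E[\xi\mid\omega,y]=\frac{\E[\zeta_T\mid\omega,y]}{m-1},\qquad\zeta_j=\tfrac12\ip{A_j(x)}{A_j(v)}_\HS-(m-1)\sum_{i\le j}\ip{x_i}{v_i}.$$
Therefore $(m-1)^2\cI(\tau)\le\E\zeta_T^2$.

Put $C_j=\ip{x_j}{v_j}\Id-\frac12(x_jv_j^T+v_jx_j^T)$. Its trace is $(m-1)\ip{x_j}{v_j}$, and expanding the inner product gives
$$\zeta_j-\zeta_{j-1}=\ip{w_j}{A_{j-1}(x)v_j+A_{j-1}(v)x_j}+\big(w_j^TC_jw_j-\mathrm{tr}\,C_j\big).$$
Given the past, the two summands are centred and uncorrelated, so $\zeta$ is a martingale. The second has conditional variance $2\|C_j\|_\HS^2\le2m\ip{x_j}{v_j}^2+\|x_j\|^2\|v_j\|^2$. Adding the variances of the increments proves \eqref{key}.
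\end{proof}

We also use the van Trees inequality \cite{GL} in the following form. If $\tau$ has prior density $\epsilon^{-1}\cos^2(\pi\tau/2\epsilon)$ on $[-\epsilon,\epsilon]$, then every estimator satisfies
\begin{equation}\label{vt}
\E(\widehat\tau-\tau)^2\ge\big(\pi^2\epsilon^{-2}+\E\,\cI(\tau)\big)^{-1}.
\end{equation}

\subsubsection*{Reduction to one block}
Fix a scan and an estimator, and let $\mathcal R$ be the maximal risk in Theorem \ref{lower}. Choose $\kappa\in(1/Q_1,Q_2)$ and put $\kappa_\ell=\kappa\ell^{-\nu}$. Given an integer $L\ge1$, call the blocks $L<\ell\le2L$ \emph{active}. In the other blocks, take $f_\ell=0$ and $K_\ell=\kappa_\ell\Id$. In an active block, $K_\ell/\kappa_\ell$ will be orthogonal and
\begin{equation}\label{size}
\|f_\ell\|^2\le c_0L^{-2s-1},
\end{equation}
where $c_0\le1\wedge4^{-s}M^2$ is a constant fixed below. Then $(f,K)\in\cW^s(M)\times\cG^\nu(Q)$. Set
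$$m=L^p,\qquad a=\delta^{-2}L^{p-2\nu},\qquad N=c_0\,nL^{-2s-2\nu-1}.$$
The constants in the information bounds \eqref{meaninfo} and \eqref{gaugeinfo} will not depend on $c_0$.

All our priors are independent across blocks, and each active block involves a Haar matrix $O_\ell$. Such a block is an instance of \eqref{abstract} in dimension $m_\ell\asymp m$. The first $m_\ell$ observations are the columns of $K_{\delta,\ell}/\delta$, and the next $J$ are the $y_{j,\ell}$. Their noise vectors, multiplied by $O_\ell^T$, are the $w$'s. We put into $\omega$ all auxiliary randomness, and the parameters and noise variables of all other blocks. From $\omega$ and the past observations in block $\ell$, one computes recursively the past observations in the other blocks and the next pair $(n_j,R_j)$. This computation does not use the parameters of block $\ell$. So the inputs have the form required in \eqref{abstract}, and $\widehat f$ is a function of $(\omega,y)$.

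\subsubsection*{The direction of the signal}
\begin{lemma}\label{direction}
If $N\lesssim m$ or $N(a+N)\lesssim m^3$, then $\mathcal R\gtrsim L^{-2s}$.
\end{lemma}
\begin{proof}
In the active blocks take $K_\ell=\kappa_\ell O_\ell$. Draw the coordinates $f_{\ell,h}$ independently from the prior in \eqref{vt}, with $\epsilon^2=c_0L^{-2s-1}/m_{2L}$, so that \eqref{size} holds. When $\tau=f_{\ell,h}$, the other coordinates are added to $\omega$. The calibration inputs are $\delta^{-1}\kappa_\ell e_i$, and their derivatives vanish. For exposure $j$, the input and its derivative are
$$x_j=\kappa_\ell\sqrt{n_j}\,\rho_\ell(R_j)f_\ell,\qquad v_j^h=\kappa_\ell\sqrt{n_j}\,\rho_\ell(R_j)e_h.$$
Note that $\|x_j\|^2\lesssim Nn_j/n$.

Put $\tilde n=nL^{-2\nu}$. Let $\overline\cI$ be the average of $\E\,\cI(f_{\ell,h})$ over the active coordinates, of which there are $\asymp Lm$. We claim that
\begin{equation}\label{meaninfo}
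\overline\cI\lesssim\tilde n\,\Big(1\wedge\frac{a+N}{m^2}\Big).
\end{equation}
As $\epsilon^2\tilde n\asymp N/m$, either hypothesis then gives $\epsilon^2\overline\cI\lesssim1$. By \eqref{vt} and convexity, $\mathcal R\gtrsim Lm\epsilon^2/(\pi^2+\epsilon^2\overline\cI)\gtrsim L^{-2s}$, as required.

The first bound of Lemma \ref{haar} gives $\overline\cI\lesssim\tilde n$. For the other half of \eqref{meaninfo}, average \eqref{key} over the prior and sum over $\ell$ and $h$. Since $(\rho_\ell(R_j)e_h)_h$ is an orthonormal basis, we get $Lm^3\,\overline\cI\lesssim I+II+III$, where
\begin{gather*}
I=\sum_{\ell,j}\E\big[\kappa_\ell^2n_j\|A_{j-1}(x)\|_\HS^2\big],\qquad II=\sum_{\ell,j}m_\ell\,\E\big[\kappa_\ell^2n_j\|x_j\|^2\big],\\
III=\sum_{\ell,j,h}\E\|A_{j-1}(v^h)x_j\|^2 .
\end{gather*}
Here $j$ runs over the exposures, and $A_{j-1}$ includes the calibration steps. All expectations refer to the same joint law of parameters and data.

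\smallskip\noindent$\bullet$ \emph{The terms $I$ and $II$.} The process $A_j(x)$ is a martingale. Its final mean square norm is $2(m_\ell-1)$ times the expected sum of the squared norms of all inputs, hence $\lesssim m(a+N)$. Doob's inequality and $\sum_jn_j\le n$ give $I\lesssim Lm\tilde n(a+N)$. The bound on $\|x_j\|^2$ gives $II\lesssim Lm\tilde nN$.

\smallskip\noindent$\bullet$ \emph{The term $III$.} Let $w_{\ell,i}$ be the noise vector of exposure $i$ in block $\ell$. For $e\in\R^{m_\ell}$ and $R\in SO(d+1)$, define
\begin{gather*}
Z_{\ell,j}(e)=\sum_{i\le j}\sqrt{\frac{n_i}{nm_\ell}}\,\big(w_{\ell,i}e^T-\ip{w_{\ell,i}}e\Id\big)\rho_\ell(R_i),\\
\Phi_j(R)=\sum_{L<\ell\le2L}\big\|Z_{\ell,j}\big(\rho_\ell(R)f_\ell/\|f_\ell\|\big)\big\|_\HS^2.
\end{gather*}
Then $A_{j-1}(v^h)x_j=\kappa_\ell\sqrt{nm_\ell}\,Z_{\ell,j-1}(x_j)e_h$, and $Z_{\ell,j}$ is linear in $e$. Hence
\begin{equation}\label{three}
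III\lesssim m\tilde nN\,\E\sum_j\frac{n_j}n\Phi_{j-1}(R_j)\le m\tilde nN\;\E\sup_{j,R}\Phi_j(R).
\end{equation}
We show that the last expectation is $\lesssim L$.

First fix $R$, and condition on all parameters, the calibration noise and the auxiliary randomness. For a unit vector $e$,
\begin{equation}\label{hs}
\|we^T-\ip we\Id\|_\HS^2=\|w\|^2+(m_\ell-2)\ip we^2.
\end{equation}
This quadratic form in $w$ has largest eigenvalue $m_\ell-1$ and trace $2m_\ell-2$. Now $\Phi_j(R)$ is the squared norm of a martingale whose $i$-th increment is a block-diagonal map applied to the standard Gaussian vector $(w_{\ell,i})_\ell$. So Lemma \ref{martingale} applies with $t_i=n_i/n$ and $H=2L$. By a union bound, every finite set $\mathcal N$ of rotations satisfies
$$\E\max_{j,\,R\in\mathcal N}\Phi_j(R)\le4L+4\log|\mathcal N|+4.$$
By \eqref{lip}, we can choose $\mathcal N$ with $\log|\mathcal N|\lesssim\log(2L)$ so that every $R$ has an $R'\in\mathcal N$ with $\|\rho_\ell(R)-\rho_\ell(R')\|_\op^2\le1/m_\ell$ for all active $\ell$. If $\|e\|^2\le1/m_\ell$, the Cauchy--Schwarz inequality gives
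$$\|Z_{\ell,j}(e)\|_\HS^2\le\frac1{m_\ell}\sum_h\max_j\|Z_{\ell,j}(e_h)\|_\HS^2.$$
The right side has expectation at most $8$, by \eqref{hs} and Doob's inequality. Therefore
$$\E\sup_{j,R}\Phi_j(R)\le2\big(4L+4\log|\mathcal N|+4\big)+16L\lesssim L.$$
By \eqref{three}, $III\lesssim Lm\tilde nN$. This completes the proof of \eqref{meaninfo}.
\end{proof}

\subsubsection*{Parameters that enter only through the calibration}
\begin{lemma}\label{gauge}
Suppose that in an active block the calibration inputs are $x_i=\delta^{-1}\kappa_\ell U(\tau)e_i$, where $U$ is a smooth matrix function of $\tau=(\tau_k)$ with $\|U\|_\op\le1$. Assume that the matrices $V_k=\partial U/\partial\tau_k$ satisfy $\sum_kV_k^TV_k\preceq\Id$ and $\sum_kV_kV_k^T\preceq\Id$. Assume also that the exposure inputs are $\kappa_\ell\sqrt{n_j}\,\rho_\ell(R_j)f^0_\ell$, for a fixed $f^0_\ell$ that obeys \eqref{size}. Then the Fisher informations $\cI_k$ for the $\tau_k$ satisfy, at every $\tau$,
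\begin{equation}\label{gaugeinfo}
\sum_k\cI_k(\tau)\lesssim\frac{a(a+N)}{m^2}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\beta=\kappa_\ell/\delta$, so that $m\beta^2\asymp a$. We bound the right side of \eqref{key}.

In the calibration steps, $x_i$ and $v_i=\beta V_ke_i$ are deterministic. For fixed $x$ and $v$ we have $\E\|(wx^T-xw^T)v\|^2\le m_\ell\ip xv^2+\|x\|^2\|v\|^2$. So these steps contribute at most a constant times
$$\sum_{i,i'}\big(m_\ell\ip{x_i}{v_{i'}}^2+\|x_i\|^2\|v_{i'}\|^2\big)\le2m_\ell\,\beta^4\|V_k\|_\HS^2 .$$
As $\sum_k\|V_k\|_\HS^2\le m_\ell$, the sum over $k$ is $\lesssim a^2$.

In the exposure steps, $v_j=0$ and $A_{j-1}(v)=\beta(WV_k^T-V_kW^T)$, where the columns of $W$ are the calibration noises $w_i$. The assumptions on the $V_k$ give
$$\sum_k\|(WV_k^T-V_kW^T)x_j\|^2\le4\|W\|_\op^2\|x_j\|^2.$$
These steps therefore contribute $\lesssim\beta^2N\,\E\|W\|_\op^2\lesssim aN$ in total.
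\end{proof}

\subsubsection*{Completion of the proof}
We treat the four terms of \eqref{psi} in turn, using the identities
\begin{equation}\label{ratios}
\begin{aligned}
N/m&=c_0\,n\,L^{-(2s+2\nu+d)},&\qquad N/m^{3/2}&=c_0\,n\,L^{-(2s+2\nu+d+p/2)},\\
aN/m^2&=c_0\,n\delta^{-2}L^{-(2s+4\nu+d)},&aN/m^3&=c_0\,n\delta^{-2}L^{-(2s+4\nu+d+p)}.
\end{aligned}
\end{equation}

\noindent$\bullet$ \emph{The first term.} Let $L$ be the least integer with $N/m\le c_0$. Lemma \ref{direction} gives $\mathcal R\gtrsim L^{-2s}\asymp r_{2\nu+d}(1/n)$.

\smallskip\noindent$\bullet$ \emph{The second term.} Let $F\subset H_\ell$ be a subspace that is invariant under all available rotations, with projector $P_F$. Take $K=\bigoplus\kappa_{\ell'}\Id$ and $f\in F$ of norm $M\ell^{-s}$. Compare this pair with
$$K'=K(\Id+\eta P_F),\qquad f'=\frac f{1+\eta},\qquad\eta=c\Big(1\wedge\frac{\delta\ell^\nu}{\sqrt{\dim F}}\Big).$$
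For small $c$ both pairs are admissible. Since $K'\rho(R)f'=K\rho(R)f$, the scan has the same conditional law given $K_\delta$ under both. The Kullback--Leibler divergence is thus that of the calibration, namely $\eta^2\kappa_\ell^2\dim F/(2\delta^2)\lesssim1$. Le Cam's two-point bound gives
\begin{equation}\label{twopoint}
\mathcal R\gtrsim\ell^{-2s}\big(1\wedge\delta^2\ell^{2\nu}/\dim F\big).
\end{equation}
With $F=H_\ell$ and \eqref{sums}, we obtain $\mathcal R\gtrsim q_{-p}(\delta)$.

\smallskip\noindent$\bullet$ \emph{The third term.} Let $L$ be the least integer with both $N/m^{3/2}\le c_0$ and $aN/m^3\le c_0$. Then $N(a+N)\le2m^3$, so $\mathcal R\gtrsim L^{-2s}$ by Lemma \ref{direction}. By \eqref{ratios}, $L^{-2s}$ has the order of the minimum in \eqref{psi}.

\smallskip\noindent$\bullet$ \emph{The fourth term.} Let $L$ be the least integer with $aN/m^2\le c_0$, so that $L^{-2s}\asymp r_{4\nu+d}(\delta^2/n)$. If $N\le a$, then $N(a+N)\le2m^3$ and Lemma \ref{direction} applies.

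Suppose that $a<N$. Fix vectors $f_\ell^0$ with equality in \eqref{size}. Draw independent uniform signs $\tau_\ell$ and set
$$f_\ell=\tau_\ell f^0_\ell,\qquad K_\ell=\tau_\ell\kappa_\ell O_\ell.$$
The sign cancels in the exposure inputs. So the laws $P_1$ and $P_{-1}$ of $(\omega,y)$ in block $\ell$ are the endpoints of the family in Lemma \ref{gauge} with $U(\tau)=\tau\Id$, $-1\le\tau\le1$. The intermediate values serve only to compare the endpoints and need not be admissible. Along this family $\cI(\tau)\lesssim aN/m^2\le c_0$. We now fix $c_0$ so small that $\cI(\tau)\le1/4$. The total variation distance then satisfies
$$\mathrm{TV}(P_1,P_{-1})\le\frac12\int_{-1}^1\sqrt{\cI(\tau)}\,d\tau\le\frac12 .$$
Hence the sign of $\ip{\widehat f_\ell}{f^0_\ell}$ differs from $\tau_\ell$ with probability at least $1/4$. On that event $\|\widehat f_\ell-f_\ell\|^2\ge\|f^0_\ell\|^2$. Summing over the $L$ active blocks gives $\mathcal R\ge c_0L^{-2s}/4$. \qed

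\subsection{Proof of Corollary \ref{cor}}
Put $r=r_{2\nu+d}(1/n)$ and $q=(\delta^2)^{2s/(2\nu+p)}$. Then $q_p(\delta)=\delta^2\vee q$, and $q_p(\delta)\le r$ if and only if $b\ge b^*$. Moreover $\delta^2\le q_{-p}(\delta)\le q_p(\delta)$, and
$$r_{4\nu+d}(\delta^2/n)\le r_{4\nu+d+p}(\delta^2/n)=r^\vartheta q^{1-\vartheta},\qquad\vartheta=\frac{2s+2\nu+d}{2s+4\nu+d+p}\in(0,1).$$
If $b\ge b^*$, it follows that $\psi=r$. If $b<b^*$, then $\delta^2$ or $q$ exceeds $r$ by a power of $n$. So does $r_{2\nu+d+p/2}(1/n)$. Hence the second or the third term of $\psi$ exceeds $r$ by a power of $n$, which proves (i).

Under the assumptions of (ii), the rate \eqref{oldrate} equals $q$. Each of $r$, $q_{-p}(\delta)$ and $r^\vartheta q^{1-\vartheta}$ is smaller than $q$ by a power of $n$, and $\psi$ is at most their maximum. \qed

\subsection{Proof of Theorem \ref{axial}}
We have an orthogonal decomposition $H_\ell=F_0\oplus F_1\oplus\dots\oplus F_\ell$. The rotation by the angle $t$ about the axis fixes the line $F_0$ and turns the plane $F_k$ by $kt$. Let $\Theta_k$ be the quarter turn of $F_k$, extended by zero.

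\smallskip\noindent$\bullet$ \emph{Upper bound.} Take $L=\lfloor n^{1/(2s+2\nu+2)}\wedge(n/\delta^2)^{1/(2s+4\nu+3)}\rfloor$. Use the $J=2L+1$ angles $2\pi j/J$, each with exposure $n/J$. Fix $1\le k\le\ell\le L$ and a unit vector $e\in F_k$. Write $P_{F_k}f=\alpha_1e+\alpha_2\Theta_ke$, and put $c=K_\ell e+iK_\ell\Theta_ke\in\C^{m_\ell}$. By discrete orthogonality,
$$\sqrt{2/J}\,\sum_je^{2\pi ijk/J}y_{j,\ell}=\sqrt{n/2}\,(\alpha_1-i\alpha_2)\,c+\text{noise}.$$
The calibration gives $c/\delta$ plus independent noise. Both noises are distributed as the columns of $\Xi$. This is \eqref{rankone} with a scalar parameter $\theta=\delta\sqrt{n/2}\,(\alpha_1-i\alpha_2)$, with $D=2\ell+1$ and with $a=\|c\|^2/\delta^2\gtrsim\delta^{-2}\ell^{-2\nu}$. By Lemma \ref{ratio}, we can estimate $P_{F_k}f$ with risk at most a constant times
$$\|P_{F_k}f\|^2\big(1\wedge\delta^2\ell^{2\nu}\big)+\frac{\ell^{2\nu}}n+\frac{\delta^2\ell^{4\nu+1}}n.$$
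The real statistic $J^{-1/2}\sum_jy_{j,\ell}$ gives the same bound for $F_0$. We estimate the blocks $\ell>L$ by $0$. By \eqref{sums}, the total risk is
$$\lesssim q_0(\delta)+\frac{L^{2\nu+2}}n+\frac{\delta^2L^{4\nu+3}}n+L^{-2s},$$
which has the required order.

\smallskip\noindent$\bullet$ \emph{Lower bound.} The first term is contained in Theorem \ref{lower}. The second follows from \eqref{twopoint} with $F=F_0$. For the third, let $L$ be the least integer with $aN/m^3\le c_0$. Then $m=L$ and $L^{-2s}\asymp r_{4\nu+3}(\delta^2/n)$. If $N\le a$, Lemma \ref{direction} applies. So suppose that $a<N$, which gives $a(a+N)\le2m^3$.

In each active block, fix $f_\ell^0$ with no component in $F_0$ and with squared norm $c_0L^{-2s-1}/\ell$ in each plane $F_k$. Draw $\tau_1,\dots,\tau_\ell$ independently from the prior in \eqref{vt} with $\epsilon=1$, and set
$$U(\tau)=\exp\Big(\sum_k\tau_k\Theta_k\Big),\qquad K_\ell=\kappa_\ell O_\ell U(\tau),\qquad f_\ell=U(\tau)^{-1}f^0_\ell .$$
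The matrix $U$ commutes with axial rotations, so it cancels in the exposure inputs. Also $V_k=\Theta_kU$ satisfies $V_k^TV_k=V_kV_k^T=P_{F_k}$. Lemma \ref{gauge} gives $\sum_k\cI_k\lesssim L$. By \eqref{vt} and convexity, any estimators of the angles satisfy $\sum_k\E(\widehat\tau_k-\tau_k)^2\gtrsim L$.

As $\tau_k$ ranges over $[-1,1]$, the vector $P_{F_k}f$ describes an arc of a circle of radius $\asymp L^{-s-1}$. Define $\widehat\tau_k$ by the point of this arc nearest to $P_{F_k}\widehat f$. The triangle inequality gives
$$\|P_{F_k}(\widehat f-f)\|^2\gtrsim L^{-2s-2}(\widehat\tau_k-\tau_k)^2.$$
Summing over $k$ and over the $L$ active blocks, we obtain $\mathcal R\gtrsim L^{-2s}$. \qed

\end{document}
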